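# Single-Sample Update Rules for Nonnegative Matrix Factorization under Kullback-Leibler and Rényi (ρ > 1) Divergences: Almost Sure Convergence and the Exact Range of Penalty Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—The penalized multiplicative updates of Seki and Takahashi are studied in a form that uses one random entry per step and puts no lower bound on the variables. The error is the Kullback-Leibler divergence or a Rényi divergence of order $\rho>1$. Let the penalty weight in iteration $l$ be $C_0(l+1)^p$, with $C_0\ge4$ and $p>0$. The whole sequence converges almost surely to a stationary point of the original problem, for all data and all normalized positive initial matrices, if and only if $1/2<p\le1$. The proof rests on an energy inequality for perturbed gradient flows. It also shows that bounded trajectories of stochastic gradient descent on a real analytic function, with locally bounded noise, converge almost surely for step sizes $l^{-p}$ in the same range. The general results known to us require $p>2/3$.

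## 1. Introduction

Nonnegative matrix factorization (NMF) [1] seeks, for $X\in\mathbb R_+^{m\times n}$, factors $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ with
$$X\approx WH. \tag{1}$$
Multiplicative updates are available for many error functions [2]. Their convergence is usually proved after a lower bound $\epsilon>0$ has been imposed on the variables [3, 5, 6], which changes the problem being solved. For scale-invariant divergences, Seki and Takahashi [4] also added a penalty of weight $C$ on the total mass of $WH$. They proved subsequential convergence and asked how the solutions depend on $\epsilon$ and $C$.

For large or streaming data, one wants each step to use only a sample. Existing analyses give convergence to the set of stationary points, for a projected gradient scheme [7] or for the Euclidean error [8]. The theory of the closely related online EM algorithm assumes that the iterates stay away from the boundary [9]. Solutions of NMF typically lie on the boundary, where a multiplicative rule also has fixed points that are not stationary.

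Convergence of the whole sequence would exclude these points, but here the general theory has a gap. The Robbins–Monro conditions allow step sizes $l^{-p}$ with $1/2<p\le1$. For stochastic gradient descent on an arbitrary analytic function, convergence of the iterates was proved for $p>3/4$ by Tadić [10] and for $p>2/3$ by Dereich and Kassing [11].

In this paper, we close this gap and determine the role of $C$ in single-sample versions of the Kullback-Leibler rule and the Rényi rules with $\rho>1$. The number $1/C$ acts as a step size. If $C$ grows like $l^p$ with $1/2<p\le1$, then $\epsilon$ can be set to zero, and the factors converge almost surely to a stationary point of the original problem. Apart from a normalized positive start and $C\ge4$, nothing is assumed about the data, the iterates or the stationary points. Every other exponent $p>0$ fails on some data.

The key idea is to test the equation of motion against Lipschitz vector fields adapted to the singularities of the error function. These fields do not detect the rapid oscillations across narrow valleys, which make the trajectory too long for the usual arguments. They come from Lipschitz stratifications [12, 13], a tool that Lai and Song [14] used for deterministic subgradient sequences with steps of order $1/l$.

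## 2. Penalized Multiplicative Updates for NMF

We normalize $\sum_{ij}X_{ij}=1$ and write $Y=WH$ and $S=\sum_{ij}Y_{ij}$. The error function is
$$D(W,H)=\begin{cases}\ln S+\sum X_{ij}\ln (X_{ij}/Y_{ij}),&\rho=1,\\[2pt] \ln S+\frac1{\rho-1}\ln\sum X_{ij}^\rho Y_{ij}^{1-\rho},&\rho>1,\end{cases}$$
with sums over the support of $X$. It is nonnegative and unchanged when $W$ or $H$ is multiplied by a positive scalar. A nonnegative pair with $D<\infty$ is a *stationary point* if every partial derivative of $D$ is nonnegative, and is zero when the corresponding variable is positive.

For positive $W$ and $H$, let $P$ be the probability distribution proportional to $X_{ij}^\rho Y_{ij}^{1-\rho}$. Table 1 gives further notation.

**Table 1: Quantities attached to a positive pair.**

| For $W$ | For $H$ |
|---|---|
| $w_k=\sum_iW_{ik}$ | $h_k=\sum_jH_{kj}$ |
| $A_{ik}=W_{ik}h_k$ | $B_{kj}=w_kH_{kj}$ |
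| $N_{ik}=\sum_jP_{ij}W_{ik}H_{kj}/Y_{ij}$ | $N'_{kj}=\sum_iP_{ij}W_{ik}H_{kj}/Y_{ij}$ |
| $g_{ik}=N_{ik}/A_{ik}-1/S$ | $g'_{kj}=N'_{kj}/B_{kj}-1/S$ |

The entries of $A$ and of $B$ sum to $S$, and those of $N$ and of $N'$ sum to one. Direct computation gives
$$\frac{\partial D}{\partial\ln W_{ik}}=-A_{ik}g_{ik},\qquad \frac{\partial D}{\partial\ln H_{kj}}=-B_{kj}g'_{kj},\qquad \sum_iA_{ik}g_{ik}=\sum_jB_{kj}g'_{kj}. \tag{2}$$
The rule derived in [4] from $D+\frac C2(1-S)^2$ is
$$W_{ik}\leftarrow\max\left\{\epsilon,\;W_{ik}\left(\frac{C+N_{ik}/A_{ik}}{CS+1/S}\right)^{\eta}\right\},\qquad \eta=\frac1{1+\rho}, \tag{3}$$
followed by the symmetric rule for $H$.

## 3. Perturbed Gradient Flows and Their Convergence

This section is independent of NMF and has its own notation. Let $\mathcal M\subset\mathbb R^d$ be a bounded semialgebraic analytic submanifold, not necessarily closed. Let $f$ be real analytic near its closure, and let $\operatorname{grad}f$ be the tangential part of $\nabla f$. Fix $a\in(0,1)$.

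The *perturbation* $U$ of a locally Lipschitz path $z$ in $\mathcal M$ is defined by
$$z'=-\operatorname{grad}f(z)+U'.$$
We write $\Delta$ for the increment over a time interval and $\tau$ for its length. For $T>0$, a path on a compact interval is a *$T$-path* if $|\Delta U|^2\le T\tau^{1+a}$ on every subinterval.

### 3.1 A stratification

"Definable" means globally subanalytic. We use the following standard facts [15]: definable choice, uniform monotonicity and uniform finiteness in families, $C^2$ cell decomposition, and polynomial boundedness. We also use two deeper theorems.

**(L) Lipschitz stratification** [13]. Let $Z\subset\mathbb R^N$ be a closed ball, and let finitely many compact subanalytic subsets be given, one of them a point. There are compact subanalytic sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^N=Z$ and a constant $K_0$ with the following properties.

- Each $Z^k\setminus Z^{k-1}$ is empty or a $k$-dimensional analytic manifold. Its components are called strata, and each given subset is a union of strata.
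- Call a vector field *stratified* if it is tangent to the strata. Every $L$-Lipschitz stratified field on a compact set between $Z^{k-1}$ and $Z^k$ extends to a $K_0L$-Lipschitz stratified field on $Z$.

**(H) Hausdorff limits** [16]. A Hausdorff limit of compact members of a bounded definable family is definable.

Write $\mathcal T_b$ for the tangent space of the stratum through $b$. Prescribing the value zero on $Z^{k-1}$ in (L) gives the following.

**(E)** If $b\in Z^k\setminus Z^{k-1}$, every unit vector of $\mathcal T_b$ is the value at $b$ of a stratified field on $Z$ with Lipschitz constant $K_0/\operatorname{dist}(b,Z^{k-1})$.

We work in $\mathbb R^{d+3}$, with coordinates labelled $(x,y,w,s)$. Let $\Gamma$ be the submanifold parametrized by
$$\Psi(x,y,s)=\bigl(s^3x,\;y,\;s^3(1-s)f(x)-sy,\;s\bigr),$$
where $x\in\mathcal M$, $|y|<1+\sup|f|$ and $0<s<1$. Apply (L) to a ball centered at the origin and containing $\Gamma$. The given subsets are $\overline\Gamma$, $\overline\Gamma\setminus\Gamma$, the section $\{w=0\}$ and the origin. Stratified fields are then tangent to both $\Gamma$ and $\{w=0\}$.

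The first lemma uses a curve-length argument of the kind found in [17].

**Lemma 1** There is $K_1\ge1$ such that, for every ball $\mathcal B$ of radius $R$, unit vector $\nu$ and $\theta>0$, the set
$$\{\nu\cdot b:\ b\in\mathcal B\cap Z,\ |\operatorname{proj}_{\mathcal T_b}\nu|\le\theta\}$$
is a union of at most $K_1$ intervals, possibly points, of total length at most $K_1\theta R$.

**Proof** These sets form a definable family. Choose definably, for each element $c$, a point $b(c)$ as in the definition with $\nu\cdot b(c)=c$. The set splits into boundedly many points and intervals. On each interval, $b$ is $C^1$, has monotone coordinates and stays in one stratum. Hence $\int|b'|=O(R)$, while $1=\nu\cdot b'\le\theta|b'|$. □

### 3.2 Rescaled paths and their limits

Take a path on $[t_0,t_0+\tau_0]$ and a number $E>0$. Put
$$\ell=\sqrt{E\tau_0},\qquad\lambda=\ell/E,\qquad s=1/(1+\lambda),\qquad\sigma=s^3\ell .$$
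Parametrize the time interval linearly by $u\in[0,1]$, and set
$$\xi(u)=\frac{z(u)-z(0)}\ell,\qquad F(u)=\frac{f(z(u))-f(z(0))}E,\qquad\mu(u)=\frac{U(u)-U(0)}\ell .$$
Then $\xi'-\mu'=-\lambda\operatorname{grad}f(z)$. Since $1-s=s\lambda$, the point
$$\Lambda(x,\lambda)=(s^3x,\;s^3\lambda f(x),\;0,\;s)$$
lies on $\Gamma$, and
$$\Lambda(z(u),\lambda)-\Lambda(z(0),\lambda)=\sigma\zeta(u),\qquad\zeta=(\xi,F,0,0).$$
For $\kappa\le1$, call the rescaled path *$\kappa$-admissible* if $|F(1)|\le1$ and, on every subinterval,
$$|\Delta\xi|^2/\tau+2\Delta F\le\tau^a,\qquad|\Delta\mu|^2\le\kappa\,\tau^{1+a}. \tag{4}$$

**Lemma 2** Let a rescaled path be $1$-admissible. Let $V$ be a stratified field with Lipschitz constant $L/\sigma$, and put $v=V(\Lambda(z(u),\lambda))$. On any interval $[u,u']$, with $\omega=\tau^a+|\Delta F|$,
$$|v^x\cdot(\Delta\xi-\Delta\mu)+\tau v^y|\le K_2\,\tau\,(L\omega+s|v^s|).$$
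The constant $K_2$ depends only on $\mathcal M$, $f$ and $a$.

**Proof** For $t\in[u,u']$, (4) gives $F(u')-\tau^a/2\le F(t)\le F(u)+\tau^a/2$. Hence
$$|F(t)-F(u)|\le\omega,\qquad|\xi(t)-\xi(u)|^2\le3\tau\omega\le3\omega^2. \tag{5}$$
Freeze $y_0=s^3\lambda f(z(u))=O(s^2)$. Put $Q(t)=\Psi(z(t),y_0,s)$ and $V_t=V(Q(t))$, so that $V_u=v$. Since $f$ is Lipschitz on $\overline{\mathcal M}$,
$$|V_t-V_{t'}|=O(L|\xi(t)-\xi(t')|). \tag{6}$$
The $w$-coordinate of $Q(t)$ is $s\sigma(F(t)-F(u))$, and $V^w$ vanishes on $\{w=0\}$. Thus $|V_t^w|\le sL\omega$.

Because $V_t$ is tangent to $\Gamma$, some vector $e$ tangent to $\mathcal M$ at $z(t)$ satisfies
$$V_t^x=s^3e+O(s^2|V_t^s|),\qquad V_t^w=s^4\lambda\,e\cdot\operatorname{grad}f-sV_t^y+O(s^2|V_t^s|).$$
Using $s\lambda\le1$, (5) and (6), we obtain
$$-V_t^x\cdot(\xi'-\mu')=V_t^y+V_t^w/s+O(s|V_t^s|)=v^y+O(L\omega+s|v^s|). \tag{7}$$

It remains to replace $V_t^x$ by $v^x$ in the integral of (7), which we do by Young's method [18]. Let $I_n$ be the left Riemann sum for $\int V_t^x\cdot d(\xi-\mu)$ over $2^n$ intervals of length $\tau_n=2^{-n}\tau$. By (6) and (4), summing over these intervals,
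$$|I_n-I_{n-1}|\le O(L)\sum(|\Delta\xi|^2+|\Delta\mu|^2)\le O(L)\,\tau_n\sum(2\tau_n^a-2\Delta F).$$
The increments of $F$ telescope, so this is $O(L2^{-an}\tau\omega)$. The integral therefore differs from $I_0=v^x\cdot(\Delta\xi-\Delta\mu)$ by $O(L\tau\omega)$. □

Now consider a sequence of $\kappa_j$-admissible rescaled paths with $\kappa_j\to0$. All limits in $j$ are taken along a fixed nonprincipal ultrafilter. By (4) we have $|\zeta_j|\le3$. There is thus a pointwise limit $\zeta=(\xi,F,0,0)$, and it satisfies the first inequality of (4). Put
$$Z_j^k=\bigl(Z^k-\Lambda(z_j(0),\lambda_j)\bigr)/\sigma_j .$$
Let $Z_\infty^k$ be the Hausdorff limit, possibly empty, of the parts of these sets in the closed ball of radius $5$. It is definable by (H). Property (E) and Lemma 1 hold for the rescaled stratifications with unchanged constants.

For given $u$, choose $k$ with $\zeta(u)\in Z_\infty^k\setminus Z_\infty^{k-1}$, and points $b_j\in Z_j^k$ tending to $\zeta(u)$. Put
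$$d_u=\min\{1,\operatorname{dist}(\zeta(u),Z_\infty^{k-1})\},\qquad\mathcal T(u)=\lim\mathcal T_{b_j}.$$
Apply Lemma 2 to the fields given by (E) at $b_j$, with $L=2K_0/d_u$. In the limit, every $v\in\mathcal T(u)$ satisfies, on $[u,u']$,
$$|v^x\cdot\Delta\xi+\tau v^y|\le K_2\tau\Bigl(\frac{2K_0}{d_u}(\tau^a+|\Delta F|)\,|v|+|v^s|\lim s_j\Bigr). \tag{8}$$

**Lemma 3** The limit satisfies $|\xi(1)|^2+F(1)\le0$.

**Proof** *Step 1: tangent vectors.* We claim that any $C^1$ curve in $Z^k_\infty$ through $\zeta(u)$ has its velocity there in $\mathcal T(u)$.

Let $\nu\perp\mathcal T(u)$ be a unit vector, and choose unit vectors $\nu_j\perp\mathcal T_{b_j}$ tending to $\nu$. Let $b\in Z_j^k$ be within distance $R\le d_u/4$ of $b_j$. By (E), a unit vector of $\mathcal T_b$ extends to a $4K_0/d_u$-Lipschitz field, whose value at $b_j$ is orthogonal to $\nu_j$. Hence $|\operatorname{proj}_{\mathcal T_b}\nu_j|\le4K_0R/d_u$.

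By Lemma 1, the numbers $\nu_j\cdot b$ lie in $K_1$ intervals of total length $O(R^2)$. This passes to the limit for the points of $Z_\infty^k$ within $R/2$ of $\zeta(u)$. A curve whose velocity is not orthogonal to $\nu$ would give a length of order $R$. The claim follows.

Identify $\{w=s=0\}$ with $\mathbb R^{d+1}$. Take a $C^2$ cell decomposition compatible with all $Z_\infty^k$, with $y$ as the last coordinate. Each cell is a graph or a band over a cell of $\mathbb R^d$. By the claim, (8) holds, with $v^s=0$, for every $v$ tangent at $\zeta(u)$ to the cell containing that point.

*Step 2: reduction to one cell.* Fix $q\in\mathbb R^d$ and put
$$\Phi(u)=F(u)+q\cdot\xi(u)-|q|^2u/4 .$$
It suffices to show that $\Phi$ is nonincreasing, since we may take $q=2\xi(1)$. We have
$$\Delta\Phi\le|\Delta\xi|^2/\tau+\Delta F,\qquad\Delta\Phi\le\tau^a/2+|q|^2\tau/4, \tag{9}$$
where the second bound uses (4).

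Let $\mathcal A$ be the relatively closed set of points of $(0,1)$ that have no neighborhood on which $\Phi$ is nonincreasing. Then $\Phi$ is nonincreasing on every open interval disjoint from $\mathcal A$ and, by the second bound in (9), on its closure. In particular $\mathcal A$ has no isolated points. Suppose that it is nonempty.

The bound $\Delta F\le\tau^a/2$ implies that $F$ has one-sided limits everywhere, and hence at most countably many discontinuities. Its continuity points are therefore dense in $\mathcal A$. As there are finitely many cells, there exist a cell $G$ and an open interval $J$ meeting $\mathcal A$ such that
$$\mathcal A'=\{u\in\mathcal A\cap J:\ F\text{ is continuous at }u,\ \zeta(u)\in G\}$$
is dense in $\mathcal A\cap J$. Fix $u_0\in\mathcal A'$.

*Step 3: motion along the cell.* If $G$ were a band, we could take the unit vector in the $y$-direction in (8). This gives $1=O(\tau^a+|\Delta F|)$ on $[u_0,u_0+\tau]$, contradicting continuity at $u_0$. So $G$ is a graph.

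Shrink $J$ around $u_0$. Then, uniformly for $u<u'$ in $\mathcal A'$, the number $d_u$ is bounded below and $|\Delta F|=O(|\Delta\xi|)$. Moreover, the projection $v$ of $\Delta\zeta$ on the tangent space of $G$ at $\zeta(u)$ satisfies $|v-\Delta\zeta|=O(|\Delta\zeta|^2)$. By (4), $|\Delta\zeta|^2=O(\tau^{1+a})$. Substituting $v$ in (8) gives
$$|\Delta\xi|^2+\tau\Delta F\le O(\tau^{1+a})\,(|\Delta\xi|+\tau).$$
This implies first that $|\Delta\xi|=O(\tau)$, and then, by (9), that
$$\Delta\Phi\le O(\tau^{1+a}). \tag{10}$$

Now let $u<u'$ be arbitrary points of $J$. If $(u,u')$ misses $\mathcal A$, then $\Delta\Phi\le0$. Otherwise let $u_1<u_2$ be the infimum and supremum of $\mathcal A\cap(u,u')$. We have $\Phi(u_1)\le\Phi(u)$ and $\Phi(u')\le\Phi(u_2)$. Approximating $u_1$ and $u_2$ by points of $\mathcal A'\cap[u_1,u_2]$ and using the second bound in (9), we obtain (10) on $[u,u']$.

Thus (10) holds on all subintervals of $J$. Subdividing shows that $\Phi$ is nonincreasing on $J$, which contradicts $u_0\in\mathcal A$. □

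### 3.3 Energy inequality and convergence

The next proof rescales a worst interval, as in Simon's proof of the Schauder estimates [19].

**Theorem 1** There is $K=K(\mathcal M,f,a)$ such that every $T$-path satisfies, on every subinterval,
$$|\Delta z|^2/\tau+2\Delta f(z)\le KT\tau^a .$$

**Proof** For a single path, the supremum of the left side divided by $T\tau^a$ is finite, because the path is Lipschitz. Suppose that these suprema $K^{(j)}$ tend to infinity along a sequence of $T_j$-paths.

Choose an interval, of length $\tau_0$, on which the ratio is at least $K^{(j)}/2$. Rescale it with $E=K^{(j)}T_j\tau_0^a+|\Delta f(z)|$. The result is $1/K^{(j)}$-admissible and satisfies
$$|\xi(1)|^2+2F(1)\ge(1-|F(1)|)/2 .$$
In the limit, Lemma 3 gives $F(1)\le0$ and bounds the left side by $-|F(1)|$. This is impossible. □

We also need to show that a path cannot linger just above a given level, which we take to be zero.

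**Lemma 4** There are $\vartheta,\delta\in(0,1)$ with the following property. Let $z$ be a $T$-path on $[t,t+2c^{-\vartheta}]$, where $c=f(z(t))\in(0,\delta]$ and $T(2c^{-\vartheta})^a\le\delta c$. Then $f(z)\le(1-\delta)c$ somewhere on this interval.

**Proof** Put $\theta=1/(6K_1)$. Let $\Sigma$ be the set of $b\in Z$ at which the unit vector in the $y$-direction has projection of length at most $\theta$ on $\mathcal T_b$. Call $x\in\mathcal M$, with $c=f(x)>0$, *$\ell$-stalled* if
$$\operatorname{dist}(\Lambda(x,\lambda),\Sigma)<\theta\ell(1+\lambda)^{-3}\quad\text{for all }\lambda\in[\ell/c,\,2\ell/c].$$

For fixed $\ell$, the values of $f$ at such points do not accumulate at zero. Otherwise there is a definable curve of $\ell$-stalled points $x(c)$, with $f(x(c))=c$ for all small $c>0$. This curve converges as $c\to0$. Take a small $c_1$, and put $\lambda=\ell/c_1$ and $\sigma=\ell(1+\lambda)^{-3}$. The points $\Lambda(x(c),\lambda)$ with $c_1\le c\le2c_1$ lie in a ball of radius $2\sigma$, and their $y$-coordinates fill $[\sigma,2\sigma]$. Each is within $\theta\sigma$ of $\Sigma$. Lemma 1 with $R=3\sigma$ now gives $\sigma\le5K_1\theta\sigma$, which is false.

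The infimum of these values, capped at one, is therefore a positive definable function of $\ell$. By polynomial boundedness, there is an integer $k\ge3$ such that it exceeds $\ell^k$ for all small $\ell$. Put $\vartheta=1-2/k$.

Suppose that the assertion fails for a sequence $\delta_j\to0$. With $\ell=c^{1/k}$, the initial point is not $\ell$-stalled. Choose $\lambda\in[\ell/c,2\ell/c]$ that witnesses this, and rescale with
$$E=\ell/\lambda\in[c/2,c],\qquad\tau_0=\ell\lambda\le2c^{-\vartheta}.$$
Theorem 1 gives $|\Delta\xi_j|^2/\tau+2\Delta F_j\le2K\delta_j\tau^a$, while $F_j\ge-2\delta_j$. Hence the paths are eventually $2\delta_j$-admissible, and their limit is $\zeta\equiv0$. Also $s_j\to0$.

Letting $\tau\to0$ in (8) shows that $v^y=0$ for all $v\in\mathcal T(0)$. The points $b_j\to0$ therefore belong to the rescaled copies of $\Sigma$, contrary to the choice of $\lambda$. □

**Theorem 2** Let $\beta>1+a$. Let $z$ be a path in $\mathcal M$ whose restriction to $[t,2t]$ is a $t^{-\beta}$-path for all large $t$. Then $z(t)$ converges in $\overline{\mathcal M}$ as $t\to\infty$.

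**Proof** Put $\nu=\beta-a>1$ and $\varphi=f\circ z$. By Theorem 1, on subintervals of $[t,2t]$,
$$|\Delta z|^2/\tau+2\Delta\varphi\le Kt^{-\nu}. \tag{11}$$
Summing over dyadic intervals gives $\varphi(t')\le\varphi(t)+O(t^{-\nu})$ for all $t'\ge t$. Thus $\varphi$ has a limit. Subtracting a constant from $f$, we may assume that the limit is zero. Then $\varphi(t)\ge-O(t^{-\nu})$.

Take $\vartheta,\delta$ from Lemma 4, and choose $\nu'\in(1,\nu)$ with $\nu'\vartheta<1$. Suppose that $\varphi(2t)>2t^{-\nu'}$ for a large $t$. Then $t^{-\nu'}<\varphi\le\delta$ throughout $[t,2t]$. Since $t^{-\nu}\le\delta t^{-\nu'}$, Lemma 4 can be applied $\lfloor t^{1-\nu'\vartheta}/2\rfloor$ times in succession within this interval. Each application multiplies $\varphi$ by at most $1-\delta$, which contradicts $\varphi>t^{-\nu'}$.

Hence $|\varphi(t)|=O(t^{-\nu'})$. By (11), the diameter of $z([t,2t])$ is $O(t^{(1-\nu')/2})$, which is summable over dyadic $t$. □

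**Theorem 3** Let $\alpha_l>0$ be deterministic, with $\sum\alpha_l=\infty$ and $\alpha_l=O(l^{-p})$ for some $p>1/2$. Put $t_l=\sum_{k<l}\alpha_k$. Let $(e_l)$ be uniformly bounded martingale differences in $\mathbb R^d$. Almost surely, every path in $\mathcal M$ that satisfies
$$z'=-\operatorname{grad}f(z)+e_l+O(\alpha_l)\quad\text{on }(t_l,t_{l+1})$$
for all large $l$ converges.

**Proof** We may assume $p<1$. Since $t_{l+1}=O(l^{1-p})$, all steps that meet $[t,4t]$ have size $O(t^{-q})$, where $q=p/(1-p)>1$. On a subinterval of $[t,4t]$, the martingale part of $\Delta U$ is a linear combination of the $e_l$ whose squared coefficients sum to $O(t^{-q}\tau)$. The remaining part is $O(t^{-q}\tau)$.

For $t=2^n$, apply Azuma's inequality to all pairs of points of a grid of mesh $t^{-q}$. There are polynomially many pairs in $t$. By the Borel–Cantelli lemma, almost surely
$$|\Delta U|^2=O(t^{-q}\tau\ln t)$$
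for all such pairs and all large $n$. Since $U$ is Lipschitz, this extends to all subintervals with $\tau\ge t^{-q}$. Shorter subintervals satisfy $|\Delta U|^2=O(\tau^2)$. In both cases
$$|\Delta U|^2=O\bigl(t^{-q(1-a)}\tau^{1+a}\ln t\bigr).$$
Choose $a$ and $\beta$ with $1+a<\beta<q(1-a)$, and apply Theorem 2. □

**Corollary 1** Let $f$ be real analytic on $\mathbb R^d$, let $\alpha_l$ be as in Theorem 3, and let
$$x_{l+1}=x_l-\alpha_l(\nabla f(x_l)+e_l).$$
Suppose that the $e_l$ are martingale differences, bounded in norm by a locally bounded function of $x_l$. Then, almost surely on the event $\sup_l|x_l|<\infty$, the sequence converges to a critical point of $f$.

**Proof** Let $\mathcal M$ be an open ball of integer radius about the origin, and replace $e_l$ by zero whenever $x_l\notin\mathcal M$. On the event that all iterates lie in $\mathcal M$, Theorem 3 applies to their linear interpolation. The limit is critical because $\sum\alpha_le_l$ converges and $\sum\alpha_l=\infty$. □

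The example $f=0$ with independent random signs shows that $p=1/2$ cannot be allowed.

## 4. Sampled Updates with a Growing Penalty

We return to the notation of Section 2. In (3), set $\epsilon=0$, let $C=C_l$ in iteration $l$, and replace $P$ by one sample from it. This gives the rules in Table 2. The second half-step uses a fresh sample, and all its quantities are evaluated at the new $W$.

**Table 2: The sampled update rules.**

| Half-step | With $(I,J)$ drawn from $P$ | Update |
|---|---|---|
| First | $R_{ik}=\mathbf 1_{i=I}\dfrac{H_{kJ}}{Y_{IJ}h_k}$ | $W_{ik}\leftarrow W_{ik}\left(\dfrac{C_l+R_{ik}}{C_lS+1/S}\right)^\eta$ |
| Second | $R'_{kj}=\mathbf 1_{j=J}\dfrac{W_{Ik}}{Y_{IJ}w_k}$ | $H_{kj}\leftarrow H_{kj}\left(\dfrac{C_l+R'_{kj}}{C_lS+1/S}\right)^\eta$ |

For the Kullback-Leibler divergence we have $P=X$, so only independent samples from the data are needed. A half-step then costs $O(r)$ operations, if the common scalar factors and the sums $w_k,h_k$ are stored separately. The damping by $C_l$ resembles that of online EM [9] and Soft-Bayes [20].

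Throughout, the initial matrices are positive with $S=1$, and the weights $C_l\ge4$ are deterministic. We write $\alpha_l=1/C_l$. Conditionally on the past,
$$0\le R_{ik}\le1/A_{ik},\qquad\sum_{ik}A_{ik}R_{ik}=1,\qquad\mathbb E R_{ik}=N_{ik}/A_{ik}, \tag{12}$$
and the symmetric statements hold for $R'$.

## 5. Global Convergence of Sampled Updates

We first show that the iterates avoid the singularities of $D$.

**Theorem 4** After every half-step, $1/2\le S\le2$. If $\sum\alpha_l^2<\infty$, then almost surely the entries of $Y$ on the support of $X$ are bounded away from zero over all half-steps.

**Proof** By symmetry, consider the first half-step. Put $M_{ik}=(1+\alpha R_{ik})^\eta$. The new mass is
$$S^+=(S+\alpha/S)^{-\eta}\sum_{ik}A_{ik}M_{ik}, \tag{13}$$
and the sum lies in $[S,S+\eta\alpha]$ by (12). If $1/2\le S\le2$ and $\alpha\le1/4$, then
$$S^+\ge S^{1-\eta}2^{-\eta}\ge\tfrac12,\qquad S^+\le2^{1-\eta}+\eta\le2 .$$

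Let $\psi(x)=(1-x^{1-\rho})/(\rho-1)$, with $\psi=\ln$ for $\rho=1$. The common factor in the update does not affect $D$. The inequality $\ln x\le x-1$ and the concavity of $\psi$ give
$$D^+-D\le\frac{\eta\alpha}S-\sum_{ij}P_{ij}\,\psi\Bigl(\sum_k\frac{W_{ik}H_{kj}}{Y_{ij}}M_{ik}\Bigr)\le\frac{\eta\alpha}S-\sum_{ik}N_{ik}\psi(M_{ik}).$$
For $x\ge0$, the derivative of $\psi((1+x)^\eta)$ is at least $\eta(1+x)^{-2}$, because $\eta(\rho-1)\le1$. Hence $\psi((1+x)^\eta)\ge\eta x/(1+x)$, and (12) yields
$$\mathbb E\psi(M_{ik})\ge\frac{\eta\alpha N_{ik}}{A_{ik}+\alpha}.$$
By the Cauchy–Schwarz inequality, $\sum N_{ik}^2/(A_{ik}+\alpha)\ge1/(S+mr\alpha)$. Therefore
$$\mathbb ED^+\le D+2mr\alpha^2 .$$

The same holds for the second half-step, with $n$ in place of $m$. Adding to $D$ the sum of all future error terms gives a nonnegative supermartingale, so $D$ is almost surely bounded. Since $1/2\le S\le2$, this bounds $Y$ from below on the support of $X$. □

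**Theorem 5** Let $\rho\ge1$. Suppose that $\sum1/C_l=\infty$, that $C_{l+1}/C_l\to1$, and that $1/C_l=O(l^{-p})$ for some $p>1/2$. Then, for every $X$, every $r$ and every positive initial pair with $S=1$, the sequence $(W^{(l)},H^{(l)})$ converges almost surely to a stationary point.

**Proof** By Theorem 4, it suffices to fix $y>0$ and work on the event that $Y_{ij}\ge y$ on the support of $X$ at all half-steps. Constants may depend on $y$.

*Step 1: the recursion in logarithms.* On this event, $R$ and $R'$ are bounded by $1/y$. Expanding (13) gives
$$\ln S^+=(1-\eta)\ln S+O(\alpha_l|\ln S|+\alpha_l^2).$$
Since $\alpha_l\to0$ and $\alpha_{l+1}/\alpha_l\to1$, induction yields
$$\ln S=O(\alpha_l^2). \tag{14}$$
The increment of $\ln W_{ik}$ is therefore $\eta\alpha_l(R_{ik}-1/S)+O(\alpha_l^2)$, and similarly for $H$.

Let $\Omega$ be the set of positive pairs with $1/4<S<4$ and $Y_{ij}>y/2$ on the support of $X$. Use the coordinates $\theta=(\ln W,\ln H)$ and write $\mathbf g=(g,g')$. In the expression
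$$N_{ik}/A_{ik}=\sum_jP_{ij}\,(H_{kj}/h_k)\,Y_{ij}^{-1},$$
each factor of a nonzero term is bounded on $\Omega$ and has bounded logarithmic derivatives. So $\mathbf g$ and its derivative are bounded on $\Omega$. For large $l$, the segments joining successive iterates lie in $\Omega$, and
$$\theta_{l+1}-\theta_l=\eta\alpha_l\bigl(\mathbf g(\theta_l)+e_l\bigr)+O(\alpha_l^2). \tag{15}$$
Here $e_l$ consists of $R$ and $R'$, each centered at its conditional mean. Set either part to zero when the pair at which it is drawn violates the bound $y$. Then the $e_l$ are uniformly bounded martingale differences on the whole probability space.

*Step 2: an embedding.* The flow $\theta'=\mathbf g$ is a gradient flow for a metric that degenerates on the boundary. Square roots are the classical way to flatten such a metric [21]. To allow whole components to vanish, we combine them with a fourth tensor power. Put
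$$a_{ik}=W_{ik}/w_k,\qquad b_{kj}=H_{kj}/h_k,\qquad\mu_k=\sqrt{w_kh_k}.$$
Let $\Pi(\theta)$ have, for all $k$ and all quadruples of indices, the coordinates
$$\mu_k\sqrt{a_{i_1k}a_{i_2k}a_{i_3k}a_{i_4k}}\qquad\text{and}\qquad\mu_k\sqrt{b_{kj_1}b_{kj_2}b_{kj_3}b_{kj_4}} .$$
The map $\Pi$ and its first two derivatives are bounded on $\{S<4\}$.

Summing the coordinates indexed by $(i,i,i',i')$ over $i'$ gives $\widehat W_{ik}=\mu_ka_{ik}$. Likewise $\widehat H_{kj}=\mu_kb_{kj}$ is linear in $\Pi$, and $\widehat W\widehat H=WH$. Thus $\Pi$ factors through the pairs with $w_k=h_k$ for all $k$, and on those pairs it has a linear left inverse. It follows that $\mathcal M=\Pi(\Omega)$ is a bounded semialgebraic analytic submanifold, whose tangent spaces are the images of $d\Pi$. Also $D=f\circ\Pi$, where $f=D(\widehat W,\widehat H)$ is analytic near $\overline{\mathcal M}$.

For a direction $\mathbf v=(v,v')$, put $\bar v_k=\sum_ia_{ik}v_{ik}$ and $\bar v_k'=\sum_jb_{kj}v'_{kj}$. The logarithmic derivative of the coordinate indexed by $(i_1,\dots,i_4)$ is
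$$\tfrac12(\bar v_k+\bar v_k')+\tfrac12\sum_{\nu=1}^4(v_{i_\nu k}-\bar v_k).$$
The squares of these coordinates form $\mu_k^2$ times a product distribution. The same applies to the coordinates for $H$. Hence
$$|d\Pi\,\mathbf v|^2=\sum A_{ik}v_{ik}^2+\sum B_{kj}v_{kj}'^2-\tfrac12\sum_k\mu_k^2(\bar v_k-\bar v_k')^2 .$$
By (2), $\bar g_k=\bar g_k'$. Polarization and (2) now give $\langle d\Pi\,\mathbf g,d\Pi\,\mathbf v\rangle=-dD(\mathbf v)$ for all $\mathbf v$. That is,
$$d\Pi\,\mathbf g=-\operatorname{grad}f .$$

*Step 3: convergence.* Interpolate $\theta_l$ linearly with time steps $\eta\alpha_l$, and put $z=\Pi(\theta)$. By (15), during step $l$,
$$z'=-\operatorname{grad}f(z)+d\Pi(\theta_l)e_l+O(\alpha_l).$$
Theorem 3 shows that $z$ converges, and hence so does $(\widehat W,\widehat H)$.

The function $\ln(w_k/h_k)$ has bounded first and second derivatives in $\theta$. Its derivative along $\mathbf g$ is $\bar g_k-\bar g_k'=0$. By (15), its increments are $\alpha_l$ times bounded martingale differences, plus $O(\alpha_l^2)$. It therefore has a finite limit almost surely. Consequently
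$$W_{ik}=\widehat W_{ik}\sqrt{w_k/h_k}\qquad\text{and}\qquad H_{kj}=\widehat H_{kj}\sqrt{h_k/w_k}$$
converge.

*Step 4: stationarity.* The function $D$ is analytic near the limit. Let $G$ be the limit of $\partial D/\partial W_{ik}=-h_kg_{ik}$, and suppose that $G\ne0$. Since $g_{ik}$ is bounded, $h_k$ has a positive limit. So $g_{ik}$ has a nonzero limit, of sign opposite to $G$.

By (15), the difference $\ln W_{ik}^{(l)}-\eta\sum_{l'<l}\alpha_{l'}g_{ik}(\theta_{l'})$ converges. If $G<0$, then $W_{ik}^{(l)}\to\infty$, which is impossible. If $G>0$, then $W_{ik}^{(l)}\to0$. The same argument applies to $H$. □

We finally show that the range of exponents is exact.

**Theorem 6** Let $\rho\ge1$ and $C_l=C_0(l+1)^p$, with $C_0\ge4$ and $p>0$. The conclusion of Theorem 5 holds if and only if $1/2<p\le1$.

**Proof** Sufficiency follows from Theorem 5. For necessity, take $r=1$ and $X_{ij}=1/(mn)$, and omit the index $k$. A stationary point is positive and satisfies $a_i=N_i\propto a_i^{1-\rho}$. Hence $a_i=1/m$, and likewise $b_j=1/n$.

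Let $p>1$. Each iteration multiplies $a_1$ by at least $(1+\eta\alpha_l/S)^{-1}\ge e^{-\alpha_l}$. If $a_1=1/2$ initially and $m>2\exp(\sum\alpha_l)$, then $a_1$ cannot tend to $1/m$.

Let $p\le1/2$, $m=2$ and $n=3$. Suppose that some sample path converges to a stationary point. Then (14) holds along it. In the first half-step,
$$\frac{w^+}w=(S+\alpha_l/S)^{-\eta}\Bigl[1+a_I\Bigl(\bigl(1+\tfrac{\alpha_l}{Sa_I}\bigr)^\eta-1\Bigr)\Bigr].$$
With $\chi=\eta(1-\eta)/2$, expansion of this formula and its counterpart for $H$ gives
$$\Delta\ln w=-\eta\ln S-\chi(1/a_I-1)\alpha_l^2+O(\alpha_l^3),$$
$$\Delta\ln h=-\eta(\ln S+\Delta\ln w)-\chi(1/b_J-1)\alpha_l^2+O(\alpha_l^3).$$
Since $a_I\to1/2$ and $b_J\to1/3$,
$$(1-\eta)\Delta\ln w-\Delta\ln h=(\chi+o(1))\alpha_l^2 .$$
The right side is not summable, although $w$ and $h$ have positive limits. This is a contradiction. □

**Remark** The restriction $\rho\ge1$ is also needed. Let $0<\rho<1$, for which [4] uses $\eta=1/2$. Take $p<1$, $r=1$ and the uniform $2\times2$ matrix. As long as the first row has not been drawn for an update of $W$, each iteration multiplies $a_1/a_2$ by at most $(1+\alpha_l/2)^{-1/2}$. The odds of drawing that row are $(a_1/a_2)^{1-\rho}$, and these are summable. With positive probability the row is never drawn, and $a_1\to0$. No limit with $a_1=0$ is stationary, because the error has slope $-\infty$ there in the variable $W_1$.

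## 6. Conclusion

For the Kullback-Leibler divergence and Rényi divergences of order $\rho>1$, a growing penalty makes the rules of Seki and Takahashi converge from single samples, with no lower bound on the variables. Among positive powers $l^p$, the admissible exponents are exactly $1/2<p\le1$. The same argument gives convergence of bounded stochastic gradient trajectories on analytic functions throughout this range.

Three questions are left open. The γ-divergence rule is not treated. The proof needs a power margin, so it does not cover every sequence with $\sum C_l^{-1}=\infty$ and $\sum C_l^{-2}<\infty$. Finally, the counterexample for $p\le1/2$ uses a drift of scale between $W$ and $H$, and we do not know whether the product $WH$ can also fail to converge.
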